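\documentclass[reqno,11pt]{amsart}
\usepackage{mathrsfs}
\usepackage{a4}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Undecidability for shortest-queue networks]
{The stability of join-the-shortest-queue networks with phase-type service is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study open single-class networks of first-come-first-served single-server stations with infinite buffers and Poisson input. On arrival, and on each move between stations, a customer joins the shortest queue in a randomly chosen set of stations. Let $G$ be any phase-type distribution that is not exponential. We prove that there is one fixed network, each of whose service-time distributions is exponential or a rescaled copy of $G$, for which no algorithm can decide stability from the rational routing probabilities. Every instance in the proof could be stabilized by state-independent routing, and under shortest-queue routing it is either positive recurrent or transient.
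\end{abstract}

\maketitle

\section{Introduction}

\subsection{The goal of the paper}
A load-balanced network is a Jackson-type network in which a customer is directed to a set of stations and joins the shortest queue in that set. If customers leave after one service, and service times depend only on the station, then stability is governed by a load condition. We refer to Foss and Chernova \cite{FC}, Foley and McDonald \cite{FM} and Bramson \cite{Br}.

Much less is known about networks with feedback. Kurkova \cite{Ku} treated a Markovian network with two stations, and Suhov and Vvedenskaya \cite{SV} studied Jackson networks with dynamic routing. Abramov \cite{Ab} considered any number of identical servers, with customers who go either to a prescribed queue or to the shortest of all queues. He proposed a necessary and sufficient condition for stability in the form of a linear programming problem. Dai, Hasenbein and Kim \cite{DHK} allowed arbitrary sets of stations and general distributions. They found conditions in terms of mean values for two stations and for homogeneous feedback. They also showed that, with more than two stations, stability can depend on the distributions and on the tie-breaking rule. This leaves the question of what the criterion is when the distributions and the rule are fully specified.

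We show that there is no computable criterion. The main result, Theorem \ref{main}, is as follows. \textit{For every non-exponential phase-type distribution $G$ there is a fixed single-class network, with Poisson input, uniform tie-breaking, and service-time distributions that are exponential or rescaled copies of $G$, whose stability is an undecidable property of its rational routing probabilities.} For example, $G$ may be the Erlang distribution with two phases, and then the network is a Markov chain with rational transition rates.

\subsection{Motivation}
The approach of \cite{Ab} is to replace ordinary service by autonomous service, in which the instants of possible departures are given in advance. With ordinary service, one additional customer can shift these instants. Our starting point is that shortest-queue routing can detect such a shift. For every non-exponential phase-type $G$ we find a feed-forward network in which a larger input rate produces a \textit{smaller} flow at one exit. Since customers are conserved, the total flow at the other exits then grows by more than the input does. We thus obtain both an inverter and an amplifier, and the rest of the network is assembled from them.

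Undecidability entered this subject with the work of Gamarnik \cite{Ga} on constrained random walks and generalized priority policies. The closest result is that of Gamarnik and Katz \cite{GK}, who proved that stability of multiclass networks under static priorities is undecidable. Their construction uses deterministic times, finite buffers, zero service times and a prescribed initial state. The networks below have none of these features, and they have no classes and no scheduling decisions. They differ from generalized Jackson networks, whose stability is settled by the traffic equations, only in the shortest-queue rule.

Several tools are borrowed. We reduce from Hooper's mortality problem \cite{Ho}, as Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT} did for saturated linear systems. The coding of stacks by real numbers is that of Moore \cite{Mo} and Siegelmann and Sontag \cite{SS}. Baeumer and Kresin \cite{BK} recently proved that stationarity of Hawkes processes with inhibition is undecidable, the dimension being part of the input. As in their proof, we protect an infinite computation from noise by making its scale grow quickly. In their model, signed interactions of exactly known strength are available from the start. Here they have to be built, and their strength is known only approximately, so that exact arithmetic must come from a symmetry of the network. Our three-phase clock is a version of the spiral of Bernard and El Kharroubi \cite{BE}. We also use light-traffic expansions \cite{RS}, stochastic averaging \cite{Kz}, and the return-time argument of Dai \cite{Da} and Dai and Meyn \cite{DM}.

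\subsection{Organization of the paper}
Section 2 describes the model. In Section 3 we construct a feed-forward network that acts as a switch, and Section 4 contains the sample-path estimates needed to use it. In Section 5 Turing machines are reduced to a matrix iteration of fixed dimension. In Section 6 we build a network that carries out this iteration and prove the main theorem. Section 7 discusses its scope.

\section{Description of the model and definitions of stability}

\subsection{The model}
A \textit{network} is specified as follows.

\smallskip
$\bullet$ There are finitely many stations. Each has one first-come-first-served server and an infinite buffer.

\smallskip
$\bullet$ The service times at station $j$ are independent and have a common phase-type distribution, with no atom at zero and with mean $m_j$.

\smallskip
$\bullet$ For each nonempty set $B$ of stations, customers directed to $B$ arrive in a Poisson stream of rate $\lambda_B\ge0$.

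\smallskip
$\bullet$ A customer served at $j$ is directed to $B$ with probability $p_{j,B}$, and leaves with probability $1-\sum_Bp_{j,B}$.

\smallskip
$\bullet$ A customer directed to $B$ joins a station of $B$ with the fewest customers, the one in service included. Ties are broken uniformly at random. All sources of randomness are independent.

\smallskip
The queue lengths and the phases of the services in progress form a countable Markov chain $X(t)$ with bounded rates. We write $\|X\|$ for the number of customers. For a real vector $y$, $\|y\|$ is the maximum norm and $|y|$ is the vector of absolute values.

Fix a non-exponential phase-type distribution $G$, with density $g$. In all networks below, each service time is either exponential with a rational rate or a rational multiple of a variable with distribution $G$. All $\lambda_B$ and $p_{j,B}$ are rational.

\subsection{Definitions of stability}
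\begin{defn}
A network is \textit{stable} if, from every initial state, the time $\tau$ to reach the empty state has finite mean. It is \textit{transient} if, from every initial state, $\|X(t)\|\to\infty$ almost surely.
\end{defn}

A stable network is positive recurrent and has a unique stationary distribution.

\begin{defn}
A network is \textit{subcritical} if the customers directed to each set can be divided among its stations in fixed proportions so that the traffic equations give every station a load less than $1$.
\end{defn}

This is a linear programming condition. It is the counterpart, for arbitrary sets, of the condition in \cite{Ab}.

\section{Feed-forward modules}

\subsection{Safe modules}
A \textit{module} is a network whose routing graph has no cycles, together with an input and an output. The \textit{input} is an additional arrival stream, whose customers are directed to sets with fixed probabilities. Its stochastic intensity $a(t)$ may depend on the past in any way. A customer who leaves from station $j$ belongs to the \textit{output} with a probability depending only on $j$. We denote the state of the module by $Y$, and its generator at input intensity $a$ by $\LL_a$. The output intensity $b=b(Y)$ is a bounded function.

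Fix $c>0$, and suppose that $a=c$ and that every station completes services at its largest possible intensity. A station $j$ is \textit{fast} if, even then, customers are directed to the sets containing $j$ at a total rate less than $1/m_j$. The module is \textit{$c$-safe} if every set that it uses contains a fast station.

A \textit{steady state} is a distribution of the pair $(Y,a)$, with $0\le a\le c$, such that $\E\LL_ah(Y)=0$ for all finitely supported $h$, and hence for all bounded $h$.

\begin{lem}\label{safe}
A $c$-safe module has a function $V(Y)$, bounded above and below by positive multiples of $\|Y\|^2$, such that $\sqrt V$ has bounded jumps and
\begin{equation}\label{lyap}
\LL_aV\le C-\|Y\|,\qquad 0\le a\le c.
\end{equation}
In every steady state $\E\|Y\|\le C$. For constant $a=x$ the steady state is unique, and the response $r(x)=\E b$ is continuous on $[0,c]$.
\end{lem}

\begin{proof}
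Let $V_j$ be the expected remaining work at station $j$, and let $\ell_j$ be the intensity of arrivals to it. Then $\LL_aV_j^2\le2V_j(\ell_jm_j-1)+O(1)$. At a fast station, $\ell_jm_j-1$ is bounded above by a negative constant. At any other station, $\ell_j>0$ only if its queue is no longer than that of some fast station. There $V_j\ell_j=O(1+\sum_{i\text{ fast}}V_i)$. A weighted sum of the $V_j^2$, with sufficiently large weights on the fast stations, therefore satisfies \eqref{lyap}.

Since $\LL_a$ is affine in $a$, the distribution of $Y$ in a steady state is stationary for the chain with input rate $\E[a\mid Y]$. Inequality \eqref{lyap} then gives $\E\|Y\|\le C$ by the standard moment bound for stationary distributions \cite{MT}. For constant $a$, existence follows from \eqref{lyap}, and uniqueness from the accessibility of the empty state. Tightness and uniqueness give continuity.
\end{proof}

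\subsection{A module with a non-monotone response}
The next lemma is the only place where we use that $G$ is not exponential.

\begin{lem}\label{inv}
There are $x_1>0$ and an $x_1$-safe module with $r(x_1)<r(0)$.
\end{lem}

\begin{proof}
For each $t$, the continuous functions $g(t+s)$ and $(1-G(t))g(s)$ have the same integral over $s>0$. They cannot coincide for all $t$, since $G$ is not memoryless. So there are rational $t,s>0$ with
\begin{equation}\label{ts}
g(t+s)+G(t)g(s)<g(s).
\end{equation}

We first consider a loss system. A customer \textit{tries} a station if he enters it when it is empty and is rejected otherwise. There is a station $A$ with distribution $G$, an exponential station $E$ of rate $k$, and exponential stations $J_1,J_2,D$ of rate $n$. There are also two delay lines, of total means $t$ and $t+s$, each made of $n$ equal exponential stations in series. Every move is a try. A served or rejected customer leaves unless one of the following rules applies.

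\smallskip
$\bullet$ Customers of a Poisson source of rate $\lambda$ try $J_1$ and, if rejected, $J_2$. A customer rejected by both is a \textit{probe}.

$\bullet$ A customer served at $J_1$ passes the line of mean $t$ and tries $A$. A customer served at $J_2$ tries $D$.

$\bullet$ An input customer tries $D$ and, if rejected, $A$.

$\bullet$ A customer served at $A$ tries $E$.

$\bullet$ A probe passes the line of mean $t+s$ and tries $E$. The probes rejected by $E$ form the output.

\smallskip
Let the input be Poisson of rate $x$. The rate of probes does not depend on $x$, so it suffices to study the fraction $P(\lambda,x)$ of probes that are output. Place the creation of a typical probe at time $0$. Probes occur at a rate of order $\lambda^3$, whereas four source arrivals in a window of fixed length occur at rate $O(\lambda^4)$. The influence of old arrivals dies out, because the finite system empties at a rate bounded below. Hence, in the limit $\lambda\to0$, the only source customers are the probe and the two who occupy $J_1$ and $J_2$ at time $0$.

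An input customer reaches $A$ only if he finds $D$ occupied, and two input customers meet at $D$ at rate $O(x^2)$. Up to a probability $O(x^2)$, the input therefore matters only if exactly one input customer arrives while $D$ serves the customer from $J_2$. This event has probability $x/n+O(x^2)$. Thus
\[
P(0+,x)=p_0+\frac xn(p_1-p_0)+O(x^2),
\]
where $p_1$ and $p_0$ are the probabilities that the probe is output with one such input customer and with none.

As $n\to\infty$, the input customer tries $A$ at time $0$, the customer from $J_1$ tries $A$ at time $t$, and the probe tries $E$ at time $t+s$. If the first of them is present, the second is admitted with probability $G(t)$. In this limit
\[
p_0=\int_0^sg(u)e^{-k(s-u)}\,du,\qquad
p_1\le\int_0^{t+s}g(u)e^{-k(t+s-u)}\,du+G(t)p_0.
\]
Multiplying by $k$ and using \eqref{ts}, we see that $p_1<p_0$ for large $k$. Now choose, in this order, $k$ large, $n$ large, $x_1$ small and $\lambda$ small. Then $P(\lambda,x_1)<P(\lambda,0)$. We may also require $(x_1+\lambda)(1+\sum_jm_j)<1$.

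It remains to remove the losses. Replace each kind of try, at a station $J$ say, by a private chain of exponential stations $F_1,\dots,F_N$. The customer is first directed to $\{J,F_1\}$. After service at $F_i$ he is directed to $\{J,F_{i+1}\}$, and after service at $F_N$ he proceeds as a rejected customer. Choose the rates of the new stations successively, in the order of the acyclic routing graph, so that all are fast and their means add up to less than $1/N$. The resulting module is $x_1$-safe.

A customer who is alone in the chain does not enter $J$ while it is occupied, and he enters an empty $J$ with probability $1-2^{-N}$. A busy cycle of the loss system has finitely many events, at distinct times. It can therefore be coupled with a busy cycle of the module so that, as $N\to\infty$, the length and the number of output customers converge in probability. Both are uniformly integrable. Indeed, they are dominated by the corresponding quantities for a uniformly stable $M/G/1$ queue whose service time is the sum of one service time from each station. By the renewal-reward theorem, the responses at $0$ and $x_1$ converge to those of the loss system.
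\end{proof}

\begin{rem}\label{exp}
The lemma fails if all service times are exponential. With common Poisson clocks, common routing decisions and a common random order for each tie, the dynamics then preserve the coordinatewise order of queue lengths. So every response is nondecreasing.
\end{rem}

\subsection{Composition of modules}
The output of a module is not Poisson, so responses cannot be composed directly. We insert a \textit{bank} $\mathscr B_N(c)$. It consists of $N$ \textit{slow} exponential stations of rate $c/N$ and one \textit{overflow} exponential station of rate $N$. Its input is directed to the set of all $N+1$ stations. Its output consists of the customers served at slow stations, and has intensity
\[
z=\frac cN\times(\text{number of nonempty slow stations}).
\]

\begin{lem}\label{bank}
Feed the output of $\mathscr B_N(c)$ into a fixed $c$-safe module with response $r$. For each $N$ take a steady state of this system, with input intensity $a$ bounded uniformly in $N$. Along any subsequence on which $(a,z)$ converges in distribution, the limit satisfies
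\begin{equation}\label{zeq}
z=\min\{c,\E[a\mid z]\},
\end{equation}
and the mean output intensity tends to $\E r(z)$.

Suppose further that $a$ is the output intensity of a fixed $c'$-safe module with response $r_0$ and Poisson input of rate $x_N\le c'$, that $x_N\to x$, and that the whole system is stationary. Then $z=\min\{c,r_0(x)\}$ in the limit.
\end{lem}

\begin{proof}
Let $z_2$ be $c/N$ times the number of slow stations with at least two customers. A customer joins a nonempty slow station only when the overflow station is nonempty, which has probability $O(1/N)$. Equating the rates of upward and downward level crossings gives $\E z_2=O(1/N)$.

The variable $z$ falls by $c/N$ with intensity $z-z_2$. It rises by $c/N$ with intensity $a\theta$, where $k/(k+1)\le\theta\le1$ and $k=N(1-z/c)$ is the number of empty slow stations. For continuous $\psi$, the test function $(N/c)\int_0^z\psi$ yields
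\[
\E\,\psi(z)(a\theta-z)\to0.
\]
Functions $\psi\ge0$ give $\E[a\mid z]\ge z$ in the limit. Functions $\psi$ vanishing near $c$ give equality on $\{z<c\}$. This is \eqref{zeq}.

The state $Y$ of the module behind the bank is tight by Lemma \ref{safe}, so we may assume that $(z,Y)$ converges. The jumps of $z$ have size $c/N$ and bounded intensity. Hence the test function $\psi(z)h(Y)$ gives $\E\,\psi(z)\LL_zh(Y)=0$ in the limit. Given $z$, the state $Y$ thus has the stationary distribution for constant input rate $z$, and $\E b\to\E r(z)$. The same argument for the module in front of the bank shows that, given $z$, it has the stationary distribution for input rate $x$. Therefore $\E[a\mid z]=r_0(x)$.
\end{proof}

Call a continuous function $f:\mathbb R_+\to\mathbb R_+$ \textit{realizable} if, for every $c$, it is a uniform limit on $[0,c]$ of responses of $c$-safe modules. This class is closed under locally uniform limits, so the constants below need not be rational. It has the following properties.

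\smallskip
(a) The functions $x+q$, $\min\{x,q\}$ and $(x-q)^+$, with $q\ge0$, are realizable. For the first, use one fast station and a Poisson source. For the other two, use a bank, and take the output from its slow stations or from its overflow station.

\smallskip
(b) If $f,f_1,f_2$ are realizable, then so are $sf(x/s)$ for $s>0$, and $f_1(x/2)+f_2(x/2)$. For the first, change the time scale. For the second, split the input between two modules.

\smallskip
(c) If $f_1,f_2$ are realizable, then so is $f_2\circ f_1$. To see this, place a bank between approximating modules, with $c$ above the maximum of $f_1$ on the interval considered. For large $N$ the overflow station is fast, so the composite module is safe. The convergence in Lemma \ref{bank} is uniform because arbitrary sequences $x_N\to x$ are allowed.

\begin{prop}\label{switch}
For all $K\ge1$ and $\varepsilon\in(0,1)$ there is a $4$-safe module, called a switch, such that in every steady state each of the functions
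\begin{equation}\label{four}
b-K,\qquad b-4Ka,\qquad K-b-4K|a-1|,\qquad b-4K(2-a)^+
\end{equation}
has mean at most $\varepsilon/2$. Moreover, one can choose a fast station in each of its sets so that, if customers always joined the chosen station, there would be no output.
\end{prop}

Thus the output rate of a switch is close to $K$ when $a=1$, and close to $0$ when $a=0$ or $a\ge2$.

\begin{proof}
Take the module of Lemma \ref{inv}, with source rate $\lambda$. By Lemma \ref{bank}, the function $h(x)=r(\min\{x,x_1\})$ is realizable. If we exchange the output customers with the other departing customers, we find that $\bar h(x)=\lambda+\min\{x,x_1\}-h(x)$ is realizable too. The function $\varphi=(\bar h-\bar h(0))^+$ vanishes at $0$ and equals $\theta x_1$ on $[x_1,\infty)$, where
\[
\theta=1+\frac{r(0)-r(x_1)}{x_1}>1.
\]
Put $\varphi_s(x)=s\varphi(x/s)$. The composition $\varphi_{\theta^ks}\circ\dots\circ\varphi_{\theta s}\circ\varphi_s$ vanishes at $0$ and equals $\theta^{k+1}sx_1$ on $[sx_1,\infty)$. Using (a), we obtain a \textit{rising step} of any height $H$ over any interval $[x',x'']$. By this we mean a function with values in $[0,H]$ that is $0$ for $x\le x'$ and $H$ for $x\ge x''$. The function $(h-h(x_1))^+$ is positive at $0$ and vanishes at $x_1$. Placing it between two rising steps gives a \textit{falling step} of any height over any interval.

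Let $f_1$ rise over $[\frac18,\frac38]$ and let $f_2$ fall over $[\frac58,\frac78]$, both with height $K$. Then
\[
f(x)=\min\big\{K,\ (f_1(x/2)+f_2(x/2)-K)^+\big\}
\]
is realizable, equals $K$ on $[\frac34,\frac54]$, and vanishes outside $[\frac14,\frac74]$. Consequently
\begin{equation}\label{fineq}
K-4K|z-1|\le f(z)\le\min\{K,\ 4Kz,\ 4K(2-z)^+\}.
\end{equation}
Take a $4$-safe module whose response is within $\varepsilon/4$ of $f$ on $[0,4]$, and put $\mathscr B_N(4)$ in front of it. In any limit of steady states, $z=\E[a\mid z]$ by \eqref{zeq}. By \eqref{fineq} and Jensen's inequality, the limiting means of the functions \eqref{four} are at most $\varepsilon/4$. Hence all sufficiently large $N$ give a switch.

The last stage of this module is the bank that realizes $\min\{K,\cdot\}$. Choosing its overflow station proves the last assertion.
\end{proof}

\section{Sample-path estimates}

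Consider a network with $\|X(0)\|\le L$, and put $\Delta(t)=(L+t)^{2/3}$. A statement holds \textit{with high probability} if its probability tends to $1$ as $L\to\infty$, uniformly in such initial states. The constants in $O(\cdot)$ depend only on the network, unless stated otherwise.

If a martingale satisfies $\E M(t)^2=O(1+t)$, then with high probability
\begin{equation}\label{mart}
|M(t)|\le\Delta(t)\quad\text{for all }t\ge0.
\end{equation}
Indeed, Doob's inequality on dyadic intervals bounds the probability of failure by $\sum_kO((2^kL)^{-1/3})$. In particular, each flow of customers stays within $\Delta(t)$ of the integral of its intensity.

\begin{lem}\label{path}
Let a switch with state $Y$ be part of a network, with $a(t)\le4$. There is a constant $C$ such that the following holds with high probability. For all $t\ge s\ge C\|Y(0)\|$ and each function $\gamma$ in \eqref{four},
\[
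\|Y(t)\|=O(\Delta(t)),\qquad
\int_s^t\gamma\,du\le\varepsilon(t-s)+O(\Delta(t)).
\]
\end{lem}

\begin{proof}
Let $H=C_0\sqrt{1+V}$, which has bounded jumps. By \eqref{lyap} and concavity, for large $C_0$ we have $\LL_aH\le-1-\sup|\gamma-\varepsilon|$ outside a finite set $\mathscr F$ containing the empty state. Apply \eqref{mart} to the martingale $H(Y(t))-H(Y(0))-\int_0^t\LL_aH\,du$. Counting from the last visit to $\mathscr F$, or from time $0$ if there is none, we obtain the first estimate.

Put $\tilde\gamma=\gamma-\varepsilon+\LL_aH$. We claim that, for all initial states and all inputs,
\begin{equation}\label{block}
\E\int_0^t\tilde\gamma\,du\le C_1-\varepsilon t/4.
\end{equation}
Suppose first that $Y(0)\in\mathscr F$. By \eqref{lyap}, the mean occupation measures of $(Y,a)$ over $[0,t]$ are tight. Their limits as $t\to\infty$, along any sequence of inputs, are steady states. Hence $\E\int_0^t(\gamma-\varepsilon)\,du\le-\varepsilon t/2+o(t)$ uniformly. Also $\E\int_0^t\LL_aH\,du\le\E H(Y(t))=O(\sqrt{1+t})$, which gives \eqref{block}. For other initial states, note that $\tilde\gamma\le-1$ until $\mathscr F$ is reached.

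By \eqref{block}, the integrals of $\tilde\gamma$ over consecutive intervals of length $4C_1/\varepsilon$ are bounded variables with nonpositive conditional means. Applying \eqref{mart} to their centred sums gives $\int_s^t\tilde\gamma\,du\le O(\Delta(t))$. Finally, $-\int_s^t\LL_aH\,du\le H(Y(s))+O(\Delta(t))$, which is $O(\Delta(t))$ by the first estimate.
\end{proof}

The next lemma is a form of the argument in \cite{Da,DM}.

\begin{lem}\label{return}
Suppose that the empty state is accessible from every state. Suppose also that, for some constant $C$, with high probability $\|X(t)\|\le L/4$ at some time $t\le CL$. Then the network is stable. Moreover, for each $p\ge2$ and each bounded function $b(X)$ with stationary mean $\rho$, there is a constant $C_p$ such that
\[
\E\tau^p\le C_p(1+\|X(0)\|)^p,\qquad
\E\Big|\int_0^t(b-\rho)\,du\Big|^p\le C_p\big(1+\|X(0)\|+\sqrt t\,\big)^p.
\]
\end{lem}

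\begin{proof}
Take $L=\|X(0)\|$. Let $T$ be the first time at which $\|X\|\le L/4$, or $CL$ if that is earlier. Since arrivals are Poisson, all moments of $\|X(T)\|/L$ are bounded. So $\E\|X(T)\|^p\le(L/2)^p$ whenever $L$ exceeds some $R$. Repeat this step until $\|X\|\le R$. By Minkowski's inequality, the total time has $p$-norm at most $2CL$.

From the finite set $\{\|X\|\le R\}$, the network empties within one time unit with probability bounded below. If it does not, its size after that time unit has bounded moments and we start again. A geometric number of trials gives the bound on $\tau$.

For the second bound, split the integral at the successive returns to the empty state. The initial piece is $O(\tau)$. The cycles begun by time $t$ give a stopped sum of independent centred variables with all moments finite. Its $p$-norm is $O(\sqrt{1+t})$ by the Burkholder--Rosenthal inequality. The part of the last cycle beyond $t$ is bounded by the longest of these cycles, whose $p$-norm is $O((1+t)^{1/p})$.
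\end{proof}

\section{Turing machines and a matrix iteration}

A Turing machine is \textit{mortal} if it halts from every state and every content of its infinite tape. Hooper \cite{Ho} proved that no algorithm decides whether a given Turing machine is mortal. By compactness, the runs of a mortal machine have bounded length.

\begin{prop}\label{matrix}
There are constants $d\in\mathbb N$, $\Lambda\ge1$ and $\vartheta\in(0,1)$, and an algorithm that assigns to each Turing machine $M$ a rational $d\times d$ matrix $W$ with entries in $[-1,1]$, with the following properties.

{\rm(i)} If $M$ is mortal, then some iterate of the map $y\mapsto W|y|$ is identically zero.

{\rm(ii)} If $M$ is not mortal, then there are $y^*$ and $\eta>0$ such that every sequence with
\[
\|y_0-y^*\|\le\eta,\qquad\big\|y_{n+1}-\Lambda W|y_n|\big\|\le\eta\vartheta^n\quad(n\ge0)
\]
satisfies $\limsup\|y_n\|>0$.
\end{prop}

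\begin{proof}
A \textit{stack machine} is a finite list of rules $(u_1,\dots,u_r)\to(u_1',\dots,u_r')$. A rule applies to an $r$-tuple of finite or infinite words that begin with $u_1,\dots,u_r$, and it replaces these prefixes. No tuple may match two rules. A finite control state can be kept on top of one of the stacks.

\smallskip
\textit{Step 1: finite initial words.} Represent the tape of $M$ by two stacks, and add a letter $\bot$. Let $M_1$ be the following nondeterministic machine. When neither top letter is $\bot$, it moves as $M$ does. Onto a top letter $\bot$ it may push any tape letter. At most two such guesses are consecutive. Writing the guessed letters on the tape in advance turns a run of $M_1$ into a run of $M$. So if $M$ is mortal, the runs of $M_1$ have bounded length. Otherwise $M_1$ has an infinite run from some state with stacks $(\bot,\bot)$.

Number the moves of $M_1$, each move specifying the state and the letters read and written. Each move is then injective. Let $M_2$ perform a depth-first search, using a third stack and keeping a move number $i$ in its control state. If move $i$ applies, $M_2$ makes it, pushes $i$, and resets $i$ to $1$. Otherwise it increases $i$. When the numbers are exhausted, it pops a number $j$, undoes move $j$, and sets $i=j+1$. If this is impossible, it halts.

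Suppose that $M$ is mortal, and start $M_2$ from any configuration. Each subtree is explored in finite time. Each removal of a letter initially present on the third stack extends a run of $M_1$ backwards by one move, and this can happen only boundedly often. So $M_2$ halts. If $M$ is not mortal, the search of an infinite tree never ends.

Code the letters by binary blocks of equal length. We obtain a stack machine $R$ with three binary stacks, computable from $M$. If $M$ is mortal, $R$ has no infinite run from any words. Otherwise it has an infinite run from finite words. We pad these words at the bottom, so that they always remain longer than the prefixes in the rules.

\smallskip
\textit{Step 2: a fixed interpreter.} Let $U$ be one fixed stack machine, with $r$ stacks, that works as follows. It begins in the state \textit{start}, with the text of $R$ on top of stack 4. It compares the rules of $R$ in turn with stacks 1--3, restoring these stacks after each failed comparison. It applies the matching rule and stops in the state \textit{done}. If no rule matches, it stops in another state. It reads stack 4 only to the end of the text, and on its work stacks it reads only what it has written. It takes at most $T_R$ steps, where $T_R$ is computable from $R$.

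Let the letters of $U$ be $1,\dots,k$, with $k\ge2$. Put $\beta=2k+1$ and $\phi_a(t)=(2a-1+t)/\beta$. For a word $w=a_1\dots a_l$ let $\phi_w=\phi_{a_1}\circ\dots\circ\phi_{a_l}$. The intervals $\phi_a[0,1]$ are disjoint and lie in $I=[1/\beta,1-1/\beta]$. Each $v\in[0,1]$ thus has a finite or infinite \textit{address}, whose prefixes are the words $w$ with $v\in\phi_w[0,1]$.

To each rule of $U$ associate the box
\[
\Pi=\phi_{u_1}[0,1]\times\dots\times\phi_{u_r}[0,1]\times[0,1].
\]
Its \textit{core} is obtained by writing $I$ in place of $[0,1]$. On $\Pi$ define an affine map that applies $\phi_{u_l'}\circ\phi_{u_l}^{-1}$ to coordinate $l\le r$, and adds $q=1/(4T_R)$ to the last coordinate, the \textit{timer}. This map acts on addresses as the rule does. Add one \textit{reloading} box, for the state \textit{done}. Its map changes the state to \textit{start}, sets the timer to $1/2$, and sets coordinate 4 to $p=\phi_{\text{text of }R}(1/2)$.

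We now have disjoint boxes $\Pi_i$ with affine maps $\Gamma_i$, which together define a partial map $\Gamma$ with values in $[0,2]^{r+1}$. Only the two constants $p,q\in[0,1]$ depend on $M$.

On an infinite orbit of $\Gamma$ the timer forces a reload, and from then on the addresses follow an infinite run of $R$. So there is no infinite orbit if $M$ is mortal. The domains of the iterates of $\Gamma$ are compact and decreasing, and therefore one of them is empty. If $M$ is not mortal, there is an infinite orbit $v_n^*$ whose first $r$ coordinates have the form $\phi_w(1/2)$ and whose timer stays in $[\frac12,\frac34]$. The rule used at step $n$ matches these finite words $w$. Their lengths are at most $C+\ell n$, where $\ell\ge1$ depends only on $U$.

\smallskip
\textit{Step 3: a homogeneous map.} Using distance in the maximum norm, put
\[
\tilde\Gamma_l(v)=\min_i\{\Gamma_{i,l}(v)+C_1\dist(v,\Pi_i)\},\qquad
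D(v)=C_1\dist(v,\text{union of the cores}).
\]
For a large integer $C_1$, independent of $M$, we have $\tilde\Gamma=\Gamma$ on the boxes and $D\ge3$ outside them. These functions are built from affine functions by sums, maxima and minima. Multiply all constant terms by a new variable $u$, and call the results $\tilde\Gamma_l(u,v)$ and $D(u,v)$. On the nonnegative orthant define $F(u,v,e)=(u',v',e')$ by
\begin{gather*}
u'=\min\{u,(3u-e)^+\},\qquad v_l'=\min\{2u',\tilde\Gamma_l(u,v)^+\},\\
e'=\min\{3u',\ D(u,v)+3(e-u)^+\}.
\end{gather*}
If $u=0$, then $F=0$. If $e>2u$, or if $v/u$ is outside the boxes, then $e'=3u'$ and the next iterate is zero. In all other cases $u'=u$ and $v'/u'=\Gamma(v/u)$. So if $M$ is mortal, some iterate of $F$ is identically zero.

Let $M$ be non-mortal, and put $\vartheta=\beta^{-2\ell}$. Consider a sequence $\xi_n=(u_n,v_n,e_n)$ in the orthant with $\|\xi_0-(1,v_0^*,0)\|\le\eta'$ and $\|\xi_{n+1}-F(\xi_n)\|\le\eta'\vartheta^n$. For small $\eta'$, we claim the following for all $n$. First, $\frac12\le u_n\le2$ and $e_n\le u_n$. Second, $v_n/u_n$ is obtained from $v_n^*$ by changing the timer, and the arguments $1/2$ of the maps $\phi_w$, by at most $1/20$.

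Indeed, such a point $v_n/u_n$ lies in the core of the correct box, so that $F(\xi_n)=(u_n,u_n\Gamma(v_n/u_n),0)$. The map $\Gamma$ preserves the deviations just described or resets them to zero. The error at step $n$ changes them by $O(\eta'\vartheta^n\beta^{\ell n})$, and these changes are summable. The claim follows by induction.

\smallskip
\textit{Step 4: the matrix.} Express maxima and minima through absolute values. Then $F=\Psi_m\circ\dots\circ\Psi_1$ on the orthant, where $\Psi_i(\xi)=|W_i\xi|$. Each map but the last keeps the existing nonnegative variables and appends the absolute value of a linear form in them. The last map produces the coordinates of $F$, which are nonnegative. The sizes of the $W_i$ do not depend on $M$. Their entries are rational, and are bounded by an integer $\Lambda$ independent of $M$.

Let $\Lambda W$ be the block matrix that maps block $i-1$ to block $i$ by $W_i$, with block $m$ identified with block $0$. Under iteration every block arrives at block $0$, and it is then transformed by $F$ every $m$ steps. This proves (i). For (ii), let $y^*$ equal $(1,v_0^*,0)$ in block $0$ and vanish elsewhere. By the Lipschitz property, block $0$ of $|y_{mn}|$ is a sequence $\xi_n$ as in Step 3, with $\eta'=O(\eta)$.
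\end{proof}

\section{Load-balanced networks and the undecidability of their stability}

\subsection{The network}
Let $W$ be given by Proposition \ref{matrix}. The network has three \textit{layers}, numbered modulo $3$. Each layer consists of switches and of exponential stations called \textit{registers}. A register belongs to no routing set other than its own singleton.

A \textit{slot} is a triple $\iota=(i',j,\alpha')$, with $1\le i',j\le d$ and $\alpha'=\pm1$. Its weight is $w_\iota=|W_{i'j}|$. Each layer has one register called the \textit{clock}. It also has \textit{data registers} $(i,\alpha,\chi,\ell)$, indexed by a coordinate $1\le i\le d$, a sign $\alpha=\pm1$, a colour $\chi\in\{1,2\}$ and a label $\ell$. A label is a pair consisting of a colour and a slot. The colours and labels serve only to provide the symmetry used in Lemma \ref{rates}.

Each data register has its own \textit{coupling switch} for each slot. Each layer has one more switch, the \textit{pump}. Let $S$ be the number of switches in a layer. It depends only on $d$, and it is at least the number of registers in a layer. Choose an integer $K$ with
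\begin{equation}\label{K}
K\ge6S^2,\qquad 6S\Lambda(3K)^{3/4}\le\vartheta K,
\end{equation}
and put
\[
\varepsilon=\frac1{100K},\qquad\delta=S\varepsilon\le\frac1{100},\qquad\mu=5S,\qquad\nu=4S.
\]
All switches are copies of one module from Proposition \ref{switch}, with these $K$ and $\varepsilon$. Data registers serve at rate $\mu$ and clocks at rate $\nu$. The connections are as follows.

\smallskip
$\bullet$ The switch in slot $\iota=(i',j,\alpha')$ of register $(i,\alpha,\chi,\ell)$ of layer $k$ \textit{reads} the two registers
\[
(j,\alpha',1,(\chi,\iota))\quad\text{and}\quad(j,\alpha'',2,(\chi,\iota))
\]
of layer $k-1$. If $i'=i$ and $\alpha W_{ij}>0$, the switch is \textit{crossed} and $\alpha''=-\alpha'$. Otherwise $\alpha''=\alpha'$.

\smallskip
$\bullet$ A customer served at a data register enters each switch that reads it with probability $1/\mu$. A customer served at the clock of layer $k+1$ enters each switch of layer $k$ with probability $2/\nu$. The input of each pump also includes an external Poisson stream of rate $1$.

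\smallskip
$\bullet$ An output customer of a coupling switch in slot $\iota$ goes to its own data register with probability $w_\iota/2$, and to the clock of its layer with probability $w_\iota/2$.

\smallskip
$\bullet$ An output customer of a pump goes to each register of its layer with probability $6S/K$.

\smallskip
With the remaining probabilities, customers leave. The empty state is accessible from every state. Only the weights and the choice of crossed switches depend on $M$, and both are expressed by routing probabilities.

Write $Z_k(t)$ for the queue length at the clock of layer $k$. A coupling switch of layer $k$ has input intensity
\[
a=(\text{number of nonempty registers that it reads})+2\cdot\mathbf 1_{\{Z_{k+1}>0\}},
\]
and the pump has $a=1+2\cdot\mathbf 1_{\{Z_{k+1}>0\}}$. So a nonempty clock turns off all switches of the preceding layer.

\subsection{Phases}
We work on the event of high probability on which \eqref{mart} holds for all flows and Lemma \ref{path} holds for all switches, and we take $L$ large. Let $t_0$ be the time from which Lemma \ref{path} applies to all switches. Two facts will be used repeatedly.

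\smallskip
(F1) If $Z_{k+1}>0$ on $(s,t)$ and $s\ge t_0$, then each register of layer $k$ receives at most $\delta(t-s)+O(\Delta(t))$ customers in that interval. This follows from the last function in \eqref{four}. Up to errors $O(\Delta(t))$, such a register therefore drains at rate at least $\nu-\delta$ until it is empty, and afterwards it holds $O(\Delta(t))$ customers.

\smallskip
(F2) The queue length $Q$ at a data register of layer $k$ satisfies
\[
Q(t)\le Z_k(t)+\big(Q(0)-Z_k(0)-St\big)^++O(\Delta(t)).
\]
Indeed, the arrival intensity at the clock is never less than that at the data register. While $Q>0$, the departure intensity at the data register is greater by at least $\mu-\nu=S$.

\smallskip
Let $t_1=O(L)$ be the first time, not before $t_0$, at which all the positive parts in (F2) vanish. Let $\sigma_0$ be the first time, not before $t_1$, at which some clock is empty. By (F1), $\sigma_0=O(L)$. Number the layers so that $Z_{-1}(\sigma_0)=0$, and put
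\[
\sigma_{n+1}=\inf\{t\ge\sigma_n:Z_n(t)=0\},\qquad T_n=\sigma_{n+1}-\sigma_n,\qquad\zeta_n=Z_n(\sigma_n).
\]
The interval $[\sigma_n,\sigma_{n+1}]$ is \textit{phase $n$}. It may have length zero. Write
\[
\Delta_n=(L+\sigma_{n+1})^{2/3},\qquad\Delta_n'=(L+\sigma_{n+1})^{3/4}.
\]
In the next three lemmas, the constants do not depend on $n$.

\begin{lem}\label{phase}
With high probability, all $\sigma_n$ are finite and the following statements hold for every $n\ge0$.

{\rm(i)} The registers of layer $n-1$ hold $O(\Delta_n)$ customers throughout phase $n$.

{\rm(ii)} All registers of layer $n+1$ are nonempty throughout phase $n$, except in an initial interval of length $O(\Delta_n)$.

{\rm(iii)} $T_n\le\zeta_n/(\nu-\delta)+O(\Delta_n)$. Once a register of layer $n$ has been empty in phase $n$, it holds $O(\Delta_n)$ customers for the rest of that phase.

{\rm(iv)} At time $\sigma_{n+1}$, all but $O(\Delta_n)$ customers are in the registers of layer $n+1$.
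\end{lem}

\begin{proof}
Since $Z_{n-1}(\sigma_n)=0$, (F2) and (F1) show that the registers of layer $n-1$ hold $O(\Delta(t))$ customers at each time $t$ of the phase. They also show that the clock of that layer is busy for at most $(\delta/\nu)(t-\sigma_n)+O(\Delta(t))$ time units in $[\sigma_n,t]$. Here $\delta/\nu=\varepsilon/4$.

This clock feeds the pump of layer $n+1$. By the third function in \eqref{four}, the output of that pump in $[\sigma_n,t]$ is at least $(K-\varepsilon-2K\varepsilon)(t-\sigma_n)-O(\Delta(t))$. Each register of layer $n+1$ receives the fraction $6S/K$ of it and serves at rate at most $5S$. So it holds at least $\frac S2(t-\sigma_n)-O(\Delta(t))$ customers. This is positive as soon as $t-\sigma_n$ exceeds a constant times $\Delta(\sigma_n)$.

From then on, (F1) applies to layer $n$. Hence the phase is finite, and (i)--(iii) hold. Statement (iv) follows from (i), from (F2) with $Z_n(\sigma_{n+1})=0$, and from Lemma \ref{path}.
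\end{proof}

\subsection{Exact rates}
A \textit{regime} is a set $\mathscr R$ of registers consisting, for some $k$, of the clock of layer $k$, some data registers of layer $k$, and all registers of layer $k+1$. The corresponding \textit{saturated network} is obtained by replacing each register in $\mathscr R$ by a Poisson source with its service rate and its routing. Customers sent to $\mathscr R$ leave. As long as all registers in $\mathscr R$ are nonempty, the state $X^{\mathscr R}$ of the other stations evolves exactly as in the saturated network.

\begin{lem}\label{rates}
Every saturated network satisfies the hypotheses of Lemma \ref{return}. There are constants $\delta_0\in[0,\delta]$ and $\rho_{00},\rho_{01},\rho_{10},\rho_{11}$, independent of the regime, with the following properties.

{\rm(i)} The stationary rate at which customers are sent to any data register of layer $k$ is $\delta_0$.

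{\rm(ii)} The stationary output rate of any coupling switch of layer $k+1$ is $\rho_{\omega_1\omega_2}$, where $\omega_\chi$ indicates whether the register of colour $\chi$ that it reads belongs to $\mathscr R$.

{\rm(iii)} The numbers $\rho_{00}$, $\rho_{11}$, $|\rho_{01}-K|$ and $|\rho_{10}-K|$ are at most $1/20$.
\end{lem}

\begin{proof}
The unsaturated registers lie in layers $k-1$ and $k$, where all switches have $a\ge2$. By Lemma \ref{path} and (F1), the whole saturated network holds $O(L^{2/3})$ customers at some time $O(L)$, with high probability. So Lemma \ref{return} applies.

The saturated network is feed-forward, in the following order: switches of layer $k-1$, registers of layer $k-1$, switches of layer $k$, registers of layer $k$, switches of layer $k+1$. The stationary output rate of a switch is determined by the subnetwork formed by that switch and everything upstream of it.

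The switches of layer $k-1$ and the pump of layer $k$ have independent Poisson inputs, of rate $4$ for a coupling switch and $3$ for a pump. Every data register has one switch in each slot, and the weight depends only on the slot. Layer $k-1$, including its clock, is therefore invariant under all permutations of its data registers, each moved together with its own switches. A coupling switch of layer $k$ reads two distinct such registers, and it also has a Poisson input of rate $2$. So all these switches have the same output rate, whatever the regime. This proves (i), and the last function in \eqref{four} gives $\delta_0\le\delta$.

A coupling switch of layer $k+1$ is fed by the clock of layer $k-1$ and by two registers of layer $k$ of different colours. The switches of these two registers have different pairs $(\chi,\iota)$. Hence they read pairwise distinct registers of layer $k-1$. By the permutation invariance, the upstream subnetwork is determined up to isomorphism by $(\omega_1,\omega_2)$. The three layers are identical, and (ii) follows.

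Finally, an unsaturated register has arrival rate at most $\delta$, so it is nonempty with probability at most $\varepsilon/4$. The switch in (ii) thus has $\E|a-\omega_1-\omega_2|\le\varepsilon$. Now (iii) follows from \eqref{four}, since $\varepsilon/2+4K\varepsilon\le1/20$.
\end{proof}

Put $\bar\rho=\rho_{01}+\rho_{10}-\rho_{00}-\rho_{11}$ and $\kappa=\bar\rho/(2(\mu-\delta_0))$. By (iii),
\begin{equation}\label{kappa}
\frac K{6S}\le\kappa\le\frac K{4S}.
\end{equation}
Fix one colour and one label. Let $y_n\in\mathbb R^d$ have as its $i$th coordinate the queue length at register $(i,+1)$ of layer $n$ minus that at register $(i,-1)$, both at time $\sigma_n$.

Call an initial state \textit{prepared} if all customers are in the registers of layer $0$, the queue lengths at its data registers depend only on $(i,\alpha)$, and none of them exceeds $Z_0(0)$. For such a state $t_0=t_1=\sigma_0=0$, and we keep this numbering of the layers.

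\begin{lem}\label{rec}
With high probability, for all $n\ge3$,
\begin{align}
y_{n+1}&=\kappa W|y_n|+O(\Delta_n'),\label{yrec}\\
\zeta_{n+1}&\le\tfrac23\zeta_n+K\|y_n\|+O(\Delta_n').\label{zrec}
\end{align}
For a prepared initial state, these relations hold for all $n\ge0$.
\end{lem}

\begin{proof}
Fix a regime $\mathscr R$ and a switch, with stationary output rate $\rho$ in that regime. For integers $0\le s\le t$, consider the event that all registers in $\mathscr R$ are nonempty on $[s,t]$ and
\[
\Big|\int_s^t(b-\rho)\,du\Big|>\big(1+\|X^{\mathscr R}(s)\|+\sqrt{t-s}\,\big)(L+t)^{1/12}.
\]
By the Markov property at time $s$ and Lemma \ref{return} with $p=36$, this event has probability $O((L+t)^{-3})$. The sum over $s$, $t$, regimes and switches is $O(1/L)$. So with high probability none of these events occurs.

Remove from phase $n$ the initial interval in Lemma \ref{phase}(ii). Divide the rest at the times when the data registers of layer $n$ first become empty. This gives at most $S$ intervals. On each of them the registers of some regime are nonempty, and $\|X^{\mathscr R}\|=O(\Delta_n)$. On each of them the output of every switch therefore follows its stationary rate, with error $O(\Delta_n')$.

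For a data register of layer $n$, let $e$ be the time from $\sigma_n$ until it is first empty, or $T_n$ if that is smaller. At time $\sigma_n+e$ it holds $O(\Delta_n)$ customers. By Lemma \ref{rates}(i),
\begin{equation}\label{e}
Q(\sigma_n)=(\mu-\delta_0)e+O(\Delta_n').
\end{equation}
Consider a coupling switch of layer $n+1$ that reads registers with times $e$ and $e'$. By Lemma \ref{rates}(ii), its output in the phase is $\Theta(e,e')+O(\Delta_n')$, where
\begin{align*}
\Theta(e,e')={}&\rho_{11}\min\{e,e'\}+\rho_{10}(e-e')^+\\
&+\rho_{01}(e'-e)^++\rho_{00}(T_n-\max\{e,e'\}).
\end{align*}
This function satisfies the exact identity
\begin{equation}\label{ident}
\Theta(e,e')+\Theta(e',e)-\Theta(e,e)-\Theta(e',e')=\bar\rho\,|e-e'|.
\end{equation}

Let $n\ge1$, or $n\ge0$ for a prepared state. The registers of layer $n+1$ then begin the phase with $O(\Delta_n)$ customers. If $P_n$ is the output of their pump in the phase, each of these data registers ends the phase with
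\begin{equation}\label{content}
\frac{6S}KP_n-\mu T_n+\sum_\iota\frac{w_\iota}2\Theta(e_\iota,e_\iota')+O(\Delta_n')
\end{equation}
customers. Here $e_\iota,e_\iota'$ are the times of the registers read by its switch in slot $\iota$.

Registers that differ only in label read the same registers. So their contents at $\sigma_n$ agree up to $O(\Delta_n')$ for all $n\ge2$. Registers that differ in colour read registers that differ only in label. So for $n\ge3$ the contents at $\sigma_n$ depend only on $(i,\alpha)$, up to $O(\Delta_n')$. These errors do not accumulate, since the argument goes back only two phases. For a prepared state the same conclusion holds for all $n\ge0$.

Now subtract \eqref{content} for $(i,-1)$ from \eqref{content} for $(i,+1)$, and group the slots in pairs $(i',j,\pm1)$. The pairs with $i'\ne i$ cancel. A pair with $i'=i$ and $W_{ij}\ne0$ is crossed exactly in the register whose sign is that of $W_{ij}$. By \eqref{ident} and \eqref{e}, it contributes
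\[
\frac{W_{ij}}2\,\bar\rho\,\frac{|y_{n,j}|}{\mu-\delta_0}+O(\Delta_n').
\]
This proves \eqref{yrec}.

For the clock, $P_n\le(K+\varepsilon)T_n+O(\Delta_n)$ and $\Theta(e,e')\le T_n/20+(K+1)|e-e'|$. Summing over fewer than $S$ coupling switches and using \eqref{e}, we obtain
\[
\zeta_{n+1}\le\Big(6.1S+\frac S{40}-4S\Big)T_n+K\|y_n\|+O(\Delta_n').
\]
Since $T_n\le\zeta_n/(3.9S)+O(\Delta_n)$, this gives \eqref{zrec}.
\end{proof}

\begin{rem}
We do not know the exact values of $\delta_0$ and $\rho_{\omega_1\omega_2}$. They enter \eqref{yrec} only through the scalar $\kappa$, which changes the scale of the computation but not its course.
\end{rem}

\subsection{The main theorem}

\begin{thm}\label{main}
Let $G$ be a non-exponential phase-type distribution. There is a finite set of stations, with fixed Poisson arrival rates and fixed service-time distributions, each exponential or a rescaled copy of $G$, for which the following holds. There is an algorithm that assigns rational routing probabilities to each Turing machine $M$, so that the resulting network is

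{\rm(i)} stable if $M$ is mortal;

{\rm(ii)} transient if $M$ is not mortal;

{\rm(iii)} subcritical in both cases.

\noindent Consequently, no algorithm decides from the routing probabilities whether this network is stable.
\end{thm}

\begin{proof}
We use the network constructed above. The numbers $d$, $S$, $K$ and the switch are chosen once, independently of $M$. The routing probabilities are computed from $W$.

\smallskip
(i) Let $M$ be mortal, and start from any state with $\|X(0)\|\le L$. We have $\zeta_n=O(L+\sigma_n)$. By Lemma \ref{phase}(iii) there are constants $C_n$ with $\sigma_n\le C_nL$. So for each fixed $n$ the errors in Lemma \ref{rec} are $o(L)$.

By \eqref{yrec} and Proposition \ref{matrix}(i), there is $n_0$ such that $y_n=o(L)$ for each fixed $n\ge n_0$. Then \eqref{zrec} gives
\[
\zeta_n\le C(2/3)^{n-n_0}L+o(L),
\]
with $C$ independent of $n$. By Lemma \ref{phase}(iv) and (F2), $\|X(\sigma_n)\|\le S\zeta_n+o(L)$. Hence, for one fixed large $n$, with high probability $\|X(\sigma_n)\|\le L/4$ and $\sigma_n\le C_nL$. The network is stable by Lemma \ref{return}.

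\smallskip
(ii) Let $M$ be non-mortal, and take $y^*$ and $\eta$ from Proposition \ref{matrix}(ii). For a large $L_0$, put $\lfloor L_0(\alpha y_i^*)^+\rfloor$ customers in each data register $(i,\alpha,\chi,\ell)$ of layer $0$. Put the largest of these numbers in its clock, and leave all other stations empty. This state is prepared, and its size $L$ is of order $L_0$.

It is also accessible from the empty state. Indeed, a switch with Poisson input of rate $1$ has a positive output rate. So the pump contains a route from a Poisson stream to its output. Since ties are broken at random, a lone customer follows that route with positive probability. The registers can thus be filled one customer at a time, with no other event in between.

Start from this state and put $N_n=L+\sigma_n+\zeta_n+\|y_n\|$. We have $\kappa d\le K$ by \eqref{kappa}. Lemmas \ref{phase} and \ref{rec} therefore give
\[
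N_{n+1}\le2KN_n+O(N_{n+1}^{3/4}).
\]
As $N_{n+1}\ge L$ is large, it follows that $N_{n+1}\le3KN_n$. Hence
\[
\Delta_n'=O\big(L_0^{3/4}(3K)^{3n/4}\big).
\]
On the other hand, \eqref{K} and \eqref{kappa} give $\kappa/\Lambda\ge(3K)^{3/4}/\vartheta>1$. By \eqref{yrec}, the vectors $\hat y_n=L_0^{-1}(\Lambda/\kappa)^ny_n$ satisfy
\[
\|\hat y_0-y^*\|\le1/L_0,\qquad
\big\|\hat y_{n+1}-\Lambda W|\hat y_n|\big\|=O(L_0^{-1/4}\vartheta^n).
\]
For large $L_0$, Proposition \ref{matrix}(ii) applies. So with positive probability the sequence $y_n$ is unbounded.

On this event the network is never empty. For if it were empty at time $t$, then $\sigma_n\le t$ for all $n$, and $y_n$ would be bounded. The empty state is therefore transient. It is accessible from every state, so no state is recurrent. As the sets $\{\|X\|\le R\}$ are finite, $\|X(t)\|\to\infty$ almost surely.

\smallskip
(iii) In every switch, send customers to the fast stations chosen in Proposition \ref{switch}. Then no switch has any output, and the registers have load zero. By the definition of a fast station and induction along the routing graph, all stations in the switches have load less than $1$.

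\smallskip
The last assertion follows from (i), (ii) and Hooper's theorem.
\end{proof}

\section{Concluding remarks}
If $G$ has rational parameters, the networks in Theorem \ref{main} are described by finitely many rational numbers. No linear programming problem computed from these numbers, and no other terminating procedure, can separate the stable ones from the transient ones. This holds for a fixed number of stations, and even if the procedure is given the full service-time distributions. Exact and computable conditions, such as those of \cite{Ku,DHK}, must therefore be confined to special classes of networks.

The theorem has three limitations. The switch is obtained by limit arguments, so we have no useful bound on the number of stations. By Remark \ref{exp}, the method does not apply when all service times are exponential. Finally, the construction uses many routing sets and different service rates. It does not cover the narrower model of \cite{Ab}, in which the servers are identical and the only routing set with more than one element is the set of all stations.

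\end{document}
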